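\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\un}{\mathbf{1}}

\title{DNA unzipping with a noisy fork: the number of unzippings needed to read a random molecule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNA molecule of $M$ bases is opened $R$ times under a constant force. The number of open pairs is a stopped birth and death process whose transition probabilities depend on the unknown sequence. Andreoletti and Diel studied the prediction of the sequence when this process is observed exactly. We take into account the fluctuations of the open strands, which add to each measurement a Gaussian error with variance proportional to the number of open pairs. For a random sequence and a strong force we prove that there is an all-or-nothing threshold at
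$$R=M^{(1+o(1))\log_2\log M}.$$
Above it, the whole sequence is recovered without error. Below it, no estimator finds asymptotically more than a quarter of the bases. In particular no polynomial number of unzippings is enough, and this last conclusion holds for every force above the critical one.
\end{abstract}

\section{Introduction}

\subsection{The physical problem}

When the two strands of a DNA molecule are pulled apart, the fork which separates the open part from the closed part moves quickly through weak pairs and slowly through strong ones. Baldazzi, Cocco, Marinari and Monasson \cite{BCMM} proposed to read the sequence from this motion, repeating the experiment as many times as necessary.

The position of the fork is not what is measured, however. One measures the distance between the ends of the two open strands, and these strands fluctuate. When $x$ pairs are open, the error on the position is of order $\sqrt x$. It is already about five bases for $x=300$ \cite{BCMM}. Thermal noise has long been regarded as a basic obstacle to mechanical sequencing \cite{TS,VRBR}. The question is whether repetition overcomes it, and at what price.

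\subsection{The model}

The bases $b_1,\dots,b_M$ are independent and uniform in $\{\mathtt A,\mathtt T,\mathtt C,\mathtt G\}$. As in \cite{AD}, the first one is known. Given $b$, the fork $(X_t,\ t\in\N)$ is a Markov chain on $\{0,\dots,M\}$, started at $0$ and absorbed at $M$. From a site $1\le x<M$ it moves to $x+1$ with probability $p_x=p(b_x,b_{x+1})$, moves to $x-1$ with probability $q_x=q(b_x,b_{x+1})$, and otherwise stays at $x$. Let $g_0(\cdot,\cdot)$ be the binding energy, $g_1(f)$ the work of the force $f$, and $\beta$ the inverse temperature. We treat two cases together.

\emph{The discrete case} is the one of \cite{AD}:
$$p=\big(1+e^{\beta(g_0-g_1(f))}\big)^{-1},\qquad q=1-p,\qquad p_0=1 .$$

\emph{The case with holding} is the time discretization of the continuous model used in \cite{BBCMM}:
$$p=r_0\,e^{-\beta g_0},\qquad q=r_0\,e^{-\beta g_1(f)},\qquad p_0=1/2,$$
where the constant $r_0>0$ is such that $p+q<1$. The infinite force $q=0$ is allowed.

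In both cases $q_0=0$. The period $\nu$ is $2$ in the first case and $1$ in the second. For the positive result we assume that
\begin{equation}\label{H}
g_0(\mathtt x,\cdot)\text{ is injective for each base }\mathtt x,\qquad g_0(\mathtt A,\mathtt A)\ne g_0(\mathtt C,\mathtt C).
\end{equation}
The experimental energies listed in \cite{AD} satisfy \eqref{H}. The drift $p-q$ inherits both properties.

Let $\tau_x=\inf\{t\geq 0:X_t=x\}$. \emph{The measured signal} is
\begin{equation}\label{signal}
Z_t=X_t+\sigma(X_t)\,\mathcal N_t\quad(t<\tau_M),\qquad Z_t=M\quad(t\ge\tau_M),\qquad \sigma(x)=a\,x^{\gamma}.
\end{equation}
The $\mathcal N_t$ are independent standard Gaussian variables, and $a>0$ and $\gamma\in(0,1]$ are fixed. The physical value is $\gamma=1/2$. We denote by $Z^R$ the signals of $R$ unzippings, which are independent given $b$.

Put $\rho_x=q_x/p_x$. For $s\in(0,1]$ we consider the following condition on the force:
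\begin{equation}\tag{$F_s$}
\E\big[(\rho_1\cdots\rho_n)^s\big]\le Ce^{-cn}\quad\text{for all }n,\text{ for some }C,c>0.
\end{equation}
It holds for some $s$ as soon as the force is above the critical one, that is, $\E\log\rho_1<0$. Indeed, separating odd and even indices, the Cauchy--Schwarz inequality bounds the left side by $(\E\rho_1^{2s})^{n/2}$. Condition $(F_1)$ is the ballistic one: it gives $\E\tau_M=O(M)$. We call the force \emph{strong} if $q<p$ for all pairs of bases. A strong force satisfies $(F_1)$.

\subsection{Some earlier results}

Without noise, the probability of a wrong prediction decreases exponentially in $R$. This was found in \cite{BCMM,CM}, and Andreoletti and Diel \cite{AD} gave a mathematical treatment for a molecule of fixed length. Their estimators are functions of the local times of $X$, which \eqref{signal} hides. The works \cite{AE,CFLLM,DL} on the statistics of random walks in random environment also use the exact trajectory.

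The strand fluctuations are considered by Baldazzi, Bradde, Cocco, Marinari and Monasson \cite{BBCMM}. At high force and without stacking, their non-rigorous calculation gives that the typical number of unzippings for base $x$ is multiplied by $\sqrt x$. If this rate described the reading of a long unknown molecule, about $\sqrt M\log M$ unzippings would be enough. We do not know of any earlier rigorous bound for the model \eqref{signal}.

The closest mathematical results concern a different problem, the reconstruction of a word of length $n$ from copies with random deletions. For the worst word, Burudgunte, Valiant and Wang \cite{BVW} proved that $\exp((\log n)^{C})$ copies suffice, and $n^{c\log\log n}$ copies are shown to be necessary in \cite{OAI}. These bounds do not match. The lower one uses specially constructed words, and a random word needs fewer copies than any power of $n$ \cite{HPPZ}.

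\subsection{A mathematical point of view}

We determine the number of unzippings for a random sequence, including the constant in the exponent. We write $I$ for mutual information, and $\log$ is the natural logarithm.

\begin{theorem}\label{upper}
Assume \eqref{H} and that the force is strong. Let $\varepsilon>0$ and
$$R\ge M^{(2\gamma+\varepsilon)\log_2\log M}.$$
Then the maximum likelihood estimator is equal to $b$ with probability tending to $1$ as $M\to\infty$. The same holds for an estimator obtained by solving $M-1$ linear programs of size polynomial in $R$.
\end{theorem}

\begin{theorem}\label{lower}
Assume $(F_s)$. Let $\varepsilon>0$ and
$$R\le M^{(2\gamma-\varepsilon)\log\log M/\log(2/s)}.$$
Then $I(b;Z^R)=o(M)$, and every estimator $\hat b$ satisfies
$$\frac1M\sum_{x=1}^M\Pp(\hat b_x=b_x)\le\frac14+o(1).$$
\end{theorem}

For a strong force we can take $s=1$, and the two bounds meet at $M^{(2\gamma+o(1))\log_2\log M}$. No ballistic force has a lower threshold, and no force above the critical one makes a polynomial number of unzippings useful.

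Here is the reason for the exponent. Estimating a correlation between $k$ increments of $X$ costs about $\sigma(M)^{2k}$ unzippings. After $D$ sites, the clock of the walk has an uncertainty $\sqrt D$, which blurs all finer details. One more increment, measured in an already known part of the molecule, compensates for this blur. It reduces the problem at distance $D$ to the problem at a distance close to $\sqrt D$. Going from $M$ to the scale of a few bases takes $\log_2\log M$ such reductions. With fewer increments, some scale is always skipped, and almost no information passes through it.

Several ideas are borrowed. The link between the number of moments and the power of the noise is familiar in multi-reference alignment \cite{BNR}. An induction which squares the distance to the first unknown letter is used in \cite{BVW}. There each step triples the order of the statistic and raises the signal to a power. In Proposition \ref{lift} a step adds one to the order and loses only a polynomial factor. Lemma \ref{base} adapts the complex analytic argument of \cite{DOS,NP}, which goes back to \cite{BE}. Decoding one letter at a time by linear programming comes from \cite{HMPW}. Random shifts on a hierarchy of scales also drive the lower bound of \cite{OAI}; our proof replaces the construction of hard words by an entropy count.

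Section \ref{sec2} proves Theorem \ref{upper}, Section \ref{sec3} proves Theorem \ref{lower}, and Section \ref{sec4} discusses changes of the force. The two proofs are independent, and each has its own parameters. We write $\Pp^b_z$ and $\E^b_z$ for the walk started at $z$ in the sequence $b$, and $\xi_t=X_{t+1}-X_t$. The positive constants $c,C$ may change from line to line. They depend only on the model and on the fixed small parameters, and $M$ is always large enough.

\section{Prediction above the threshold}\label{sec2}

\emph{In this section the force is strong and \eqref{H} holds.} We start with two facts on hitting times. Given $b$, the times $T_y=\tau_{y+1}-\tau_y$ are independent. The drift is bounded below, so Azuma's inequality gives them uniform exponential tails. Hence, for $z\le y$ and $|\lambda|\le c$,
\begin{equation}\label{mgf}
\E^b_z\exp\big(\lambda(\tau_y-\E^b_z\tau_y)\big)\le \exp\big(C(y-z)\lambda^2\big).
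\end{equation}
For a function $u$ on $\Z$, let $\nabla u(t)=u(t+\nu)-u(t)$.

\begin{lemma}\label{llt}
Let $\kappa$ be the law of $\tau_{z+N}$ under $\Pp^b_z$, and let $m$ be its mean. If $N$ is large enough, then for all $l\ge0$ and $t\in\Z$,
$$|\nabla^l\kappa(t)|\le C_l\,N^{-(l+1)/2}e^{-4|t-m|/\sqrt N}.$$
\end{lemma}

\begin{proof}
Take $\lambda=\pm4/\sqrt N$. For $y\ge1$, the law of $T_y$ tilted by $e^{\lambda T_y}$ gives mass at least $c$ to each of $1$ and $1+\nu$. So its characteristic function has modulus at most $e^{-c\theta^2}$ for $|\theta|\le\pi/\nu$. By \eqref{mgf}, the Fourier transform of $e^{\lambda(t-m)}\nabla^l\kappa(t)$ is bounded on this interval by $C_l(|\lambda|+|\theta|)^le^{-cN\theta^2}$. The function is supported on one class modulo $\nu$, and Fourier inversion on $[-\pi/\nu,\pi/\nu]$ gives the result.
\end{proof}

Let $\F_y=\sigma(b_1,\dots,b_y)$ and let $e_y$ be the mean of $T_y$ given $b$. Then $e_0=1/p_0$ and $e_y=1/p_y+\rho_ye_{y-1}$. Thus $1\le e_y\le C$, and $e_y$ is $\F_{y+1}$-measurable. We extend $b$ to an infinite independent sequence, so that this recursion defines $e_y$ for every $y$. The next lemma is Gordin's decomposition \cite{Go}.

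\begin{lemma}\label{gordin}
There are a constant $v\in(0,1]$, an integer $l_0$, and uniformly bounded random variables $\Phi_y,d_y$ such that $d_y$ is $\F_{y+1}$-measurable and
$$1-ve_y=d_y+\Phi_y-\Phi_{y+1},\qquad \E[d_y|\F_y]=0,\qquad \sum_{y\le y'<y+l_0}\E[d_{y'}^2|\F_y]\ge c .$$
\end{lemma}

\begin{proof}
Since $\max q/p<1$, the recursion gives $\E[e_{y+l}|\F_y]=\bar e+O(e^{-cl})$ for a constant $\bar e\ge1$. Put $v=1/\bar e$ and $\Phi_y=\sum_{l\ge0}\E[1-ve_{y+l}|\F_y]$. The first identity defines $d_y$, and the second follows. If $b_{y+1},\dots,b_{y+l_0}$ all equal $\mathtt x$, then
$$\sum_{y\le y'<y+l_0}d_{y'}=l_0-\frac{v\,l_0}{(p-q)(\mathtt x,\mathtt x)}+O(1).$$
For $l_0$ large, the values for $\mathtt x=\mathtt A$ and $\mathtt x=\mathtt C$ differ by at least $1$, by \eqref{H}. Each case has conditional probability $4^{-l_0}$, so the conditional variance of the sum is at least $c$.
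\end{proof}

\subsection{Prediction at one site}

Suppose that $b_1,\dots,b_x$ are known, with $1\le x<M$. Then $b_{x+1}$ is determined by the drift at $x$. By \eqref{H}, there is $c_0>0$ such that the four possible drifts are at least $2c_0$ apart.

A finite set $F\subset\N$ is \emph{admissible} if it does not contain two consecutive integers. We put $\xi_F=\prod_{t\in F}\xi_t$. For a function $\varphi$ on admissible sets, define
$$\Psi_\varphi(F)=\xi_{F\cap[0,\tau_x)}\ \varphi\big((F-\tau_x)\cap\N\big).$$
If $\varphi(F)=\E^b_x\xi_F$ for all $F$, the Markov property gives $\E^b_0\Psi_\varphi(F)=\E^b_0\xi_F$. So $\varphi$ represents the unknown part of the molecule. To compare two candidates for this part, we fix any $\varphi$ such that
\begin{equation}\label{phi}
|\varphi|\le2,\qquad\varphi(\emptyset)=0,\qquad|\varphi(\{0\})|\ge c_0 .
\end{equation}
We write $\Psi=\Psi_\varphi$, and $\Delta_z(F)=\E^b_z\Psi(F)$ for $z\le x$. Our aim is to find a small set $F$ for which $\Delta_0(F)$ is not too small. When the walk starts close to $x$, one point is enough.

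\begin{lemma}\label{base}
Let $D=x-z\ge0$. For every $b$, there is $t\ge D$ such that
$$|\Delta_z(\{t\})|\ge\exp\big(-C(D+1)^{1/3}\log(D+2)\big).$$
\end{lemma}

\begin{proof}
Let $G(\zeta)=\sum_{t\geq 0}\varphi(\{t\})\zeta^t$. We have $\Delta_z(\{t\})=0$ for $t<D$, and
$$\sum_t\Delta_z(\{t\})\zeta^t=G(\zeta)\,\E^b_z\zeta^{\tau_x}.$$
Let $m$ be a large integer. By the maximum principle, $|\prod_{j=0}^{m-1}G(\zeta e^{2\pi ij/m})|\ge c_0^m$ at some point of the circle $|\zeta|=1-m^{-2}$. On this circle $|G|\le2m^2$. Hence the circle contains a point $\zeta$ with $|\arg\zeta|\le\pi/m$ and $|G(\zeta)|\ge(c_0/2m^2)^m$. At this point $\mathrm{Re}\,\zeta^{T_y}\ge1-CT_y^2/m^2$, so $|\E^b_z\zeta^{\tau_x}|\ge e^{-CD/m^2}$. Therefore
$$\sup_t|\Delta_z(\{t\})|\ge m^{-2}(c_0/2m^2)^me^{-CD/m^2}.$$
We take $m=\lceil D^{1/3}\rceil+m_0$ with $m_0$ a large constant.
\end{proof}

\subsection{The signal produced by the known bases}

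The mean speed of the fork varies along the known part of the molecule. We show that these variations contain every low frequency. We will then use them to shift a frequency to zero, as a known pattern does in structured illumination microscopy \cite{Gu}.

Fix $\eta\in(0,10^{-3})$. To a large distance $D$ we associate
$$n=\lceil D^{1/2+4\eta}\rceil,\quad n_1=\lceil D^{1/2+6\eta}\rceil,\quad \ell=\lceil D^{1/2+14\eta}\rceil,\quad\theta_0=D^{-1/4-6\eta}.$$
Let $\chi(u)=\max(0,1-|u-2|)$, and let
$$V(\theta)=\max_{j\le n_1}\Big|\sum_{0\le t<j}e^{i\theta t}(\xi_t-v)\Big|.$$
A site $y_0<M-n_1$ is \emph{$D$-good} if, for every $|\theta|\le\theta_0$,
\begin{align}
&\E^b_{y_0}V(\theta)^2\le D^{1/2+8\eta},\label{G1}\\
&\Big|\E^b_{y_0}\sum_{t}\chi\Big(\frac{t-\mu}n\Big)e^{i\theta t}(\xi_t-v)\Big|\ge c_1\sqrt n\quad\text{for some integer }\mu\in[0,n_1/2].\label{G2}
\end{align}
This event belongs to $\F_{y_0+n_1}$.

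\begin{lemma}\label{good}
If $c_1>0$ is small enough, then $\Pp(y_0\text{ is $D$-good}\,|\F_{y_0})\to1$ as $D\to\infty$, uniformly in $y_0$ and in $b_1,\dots,b_{y_0}$.
\end{lemma}

\begin{proof}
We work given $\F_{y_0}$, with the walk started at $y_0$. Both $V$ and the sum in \eqref{G2} are $2n_1^2$-Lipschitz in $\theta$. So it is enough to prove the inequalities, with a factor $2$ to spare, on a net of mesh $D^{-2}$ with at most $D^2$ points. Fix $\theta$ in this net.

Let $h$ be a $2\theta_0$-Lipschitz function with $|h|\le1$. The increments $\xi_t-v$ with $\tau_y\le t<\tau_{y+1}$ add up to $1-vT_y$. Lemma \ref{gordin} and a summation by parts give
\begin{equation}\label{mart}
\sum_{t<\tau_{y'}}h(t)(\xi_t-v)=\sum_{y_0\le y<y'}h(\tau_y)\big(d_y+v(e_y-T_y)\big)+O\Big(1+\theta_0\sum_{y_0\le y<y'}T_y^2\Big).
\end{equation}
Under the joint law of $b$ and $X$, the first sum on the right is a martingale in $y'$, for the filtration generated by $\F_{y'}$ and the path up to $\tau_{y'}$. Its increments have bounded moments of all orders.

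Take $h(t)=e^{i\theta t}$. An incomplete last crossing contributes at most $2\max_{y_0\le y\le y_0+n_1}T_y$ to $V$. Since $\theta_0n_1=o(\sqrt n)$, Burkholder's inequality shows that the $L^{3/\eta}$ norm of $V(\theta)$ is at most $C\sqrt{n_1}$. By the inequalities of Jensen and Markov, \eqref{G1} fails at $\theta$ with probability $O(D^{-3})$.

For \eqref{G2}, let $y_j=y_0+4nj$ and $\mu_j=\lfloor\E^b_{y_0}\tau_{y_j}\rfloor$. For $0\le j<D^\eta$ we have $\mu_j\le n_1/2$. Take $h(t)=\chi((t-\mu_j)/n)e^{i\theta t}$ and put $\bar h_y=\E^b_{y_0}h(\tau_y)$. If $y\le y_0+n_1$ is outside $[y_j,y_{j+1})$, the mean of $\tau_y$ is at distance at least $n-1$ from the support of $h$. Chebyshev's inequality then gives $|\bar h_y|\le Cn_1/n^2$. Apply $\E^b_{y_0}$ to \eqref{mart} with $y'=y_0+n_1$. The expectation in \eqref{G2}, for $\mu=\mu_j$, is equal to
$$U_j+o(\sqrt n),\qquad\text{where } U_j=\sum_{y_j\le y<y_{j+1}}\bar h_yd_y .$$
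In $U_j$ the coefficient $\bar h_y$ is $\F_y$-measurable and bounded, so $\E[|U_j|^4|\F_{y_j}]\le Cn^2$.

Let $Y$ be the first site with $\E^b_{y_0}\tau_Y\ge\mu_j+2n$. It is a stopping time for $(\F_y)$, and $y_j\le Y\le y_j+2n$. For $Y\le y\le Y+cn$ we have $|\bar h_y|\ge\frac12-C\theta_0\sqrt{n_1}\ge\frac13$. Lemma \ref{gordin} gives $\E[|U_j|^2|\F_{y_j}]\ge cn$. By the Paley--Zygmund inequality, $|U_j|\ge3c_1\sqrt n$ with conditional probability at least $c$. As $U_j$ is $\F_{y_{j+1}}$-measurable, this fails for all $j$ with probability at most $e^{-cD^\eta}$. A union bound over the net ends the proof.
\end{proof}

\subsection{Moving the starting point back}

Put $J=\lceil(\log M)^{1.1}\rceil$ and $D_*=(\log M)^{2.9}$. For $0\le z<x<M$ with $D=x-z>D_*$, define
$$D'=C_1J\ell,\qquad z_j=x-D'+2j\ell\quad(0\le j\le J).$$
By \eqref{mgf}, we can fix the integer $C_1\ge16$ so that, for all $b$,
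\begin{equation}\label{C1}
\E^b_{z_0}\tau_{z_J}\le D'/8,\qquad\Pp^b_{z_0}(\tau_{z_J}>D'/8)\le e^{-J\ell}.
\end{equation}
Notice that $D'\le D^{0.9}$. We call $b$ \emph{typical} if, for every such pair $(z,x)$, fewer than $J/4$ of the sites $z_0,\dots,z_{J-1}$ fail to be $D$-good. Whether $z_j$ is good is decided by $\F_{z_{j+1}}$. So Lemma \ref{good} gives
\begin{equation}\label{typical}
\Pp(b\text{ is not typical})\le M^22^J\,o(1)^{J/4}\longrightarrow0 .
\end{equation}

\begin{proposition}\label{lift}
Let $b$ be typical and $D=x-z>D_*$. Let $F$ be admissible, with $\min F\ge D'/2$ and $\delta:=|\Delta_{x-D'}(F)|\ge e^{-J}$. Then there is an admissible set $F'$ such that
$$|F'|\le|F|+1,\qquad\min F'\ge D/2,\qquad|\Delta_z(F')|\ge\delta/D .$$
\end{proposition}

\begin{proof}
We omit the superscript $b$, and put $W=D^{1/2}$ and $W'=D^{1/2+\eta}$.

\medskip\noindent\emph{Step 1: a good site after which the signal grows slowly.} For $t\in\Z$ and $z_0\le y\le z_J$, let
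$$u(t)=\Delta_{z_J}(F-t)\ \text{ if }t\le D'/2,\qquad u(t)=0\ \text{ otherwise},\qquad u_y(t)=\E_y\,u(t+\tau_{z_J}).$$
The Markov property and \eqref{C1} give $|u_{z_0}(0)|\ge\delta/2$. Define
$$N(y)=\max_t|u_y(t)|\exp\big(-|t-\E_{z_0}\tau_y|/W\big)\le2 .$$
For $y\le y'$ we have $u_y(t)=\E_yu_{y'}(t+\tau_{y'})$. Since $D'=o(W^2)$, \eqref{mgf} and Jensen's inequality give
\begin{equation}\label{two}
\E_y\exp\big(|\tau_{y'}-\E_y\tau_{y'}|/W\big)\le2 .
\end{equation}
Hence $N(y)\le2N(y')$, and in particular $N(y)\ge\delta/4$ for all $y$.

The numbers $\alpha_j=\log(2N(z_{j+1})/N(z_j))$, $0\le j<J$, are nonnegative, and their sum is at most $2J$. Consider the indices $j$ such that $\alpha_j+\dots+\alpha_{j+l-1}>16\,l$ for some $l$. Going from left to right, we cover them by disjoint intervals on which the average of $\alpha$ exceeds $16$. So there are at most $J/8$ of them. As $b$ is typical, there is an index $j<J/2$, not of this kind, such that $z_*:=z_j$ is $D$-good. Then $N(y)\le CN(z_*)e^{8(y-z_*)/\ell}$ for $z_*\le y\le z_J$.

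Let $t_*$ attain the maximum in $N(z_*)$, and put $S=|u_{z_*}(t_*)|\ge\delta/4$. We have $|t_*-\E_{z_0}\tau_{z_*}|\le W\log(8/\delta)\le2JW$, so $t_*\le D'/4$. Moreover, for $z_*\le y\le z_J$ and all $t$,
\begin{equation}\label{growth}
|u_y(t_*+t)|\le CS\exp\Big(\frac{8(y-z_*)}\ell+\frac{|t-\E_{z_*}\tau_y|}W\Big).
\end{equation}

\medskip\noindent\emph{Step 2: the dominant frequency.} By Chebyshev's inequality, there is an integer $t_0$ within $CW$ of $\E_z\tau_{z_*}$ such that $K(t):=\Pp_z(\tau_{z_*}=t_0+t)$ satisfies $K(0)\ge c/W$. Necessarily $t_0\ge z_*-z\ge D/2$. The function $K$ is supported on $\nu\Z$, and Lemma \ref{llt} gives
\begin{equation}\label{K}
|\nabla^lK(t)|\le C_lW^{-l-1}e^{-4|t|/W}.
\end{equation}
Let $y_*=z_*+n_1$. Under $\Pp_{z_*}$, write $\tau_{y_*}=\bar\tau+r$, where $\bar\tau$ is an integer within $2$ of the mean and $r\in\nu\Z$. By \eqref{mgf}, $r/\sqrt{n_1}$ has bounded exponential moments. Put
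$$\bar u(t)=u_{y_*}(t_*+\bar\tau+t)/S .$$
The function $u_{y_*}$ is obtained from $u_{z_*+2\ell}$ by averaging over the crossing time of $2\ell-n_1$ sites. Lemma \ref{llt} and \eqref{growth} therefore give
\begin{equation}\label{ubar}
|\nabla^l\bar u(t)|\le C_l\,\ell^{-l/2}e^{|t|/W}.
\end{equation}
Since $|\E_{z_*}\bar u(r)|=1$ and $n_1=o(\ell)$, it follows that $|\bar u(0)|\ge1/2$.

Let $w=K\bar u$, $\hat w(\theta)=\sum_tw(t)e^{i\theta t}$ and $\Omega=\max|\hat w|$. By \eqref{K} and \eqref{ubar}, $\sum_t|\nabla^lw(t)|\le C_l\ell^{-l/2}$. As $\theta_0\sqrt\ell\ge D^\eta$, a large fixed $l$ gives $|\hat w(\theta)|\le D^{-2}$ for $\theta_0\le|\theta|\le\pi/\nu$. On the other hand $|w(0)|\ge c/W$. Fourier inversion shows that $\Omega\ge c/(W\theta_0)$, so
\begin{equation}\label{Omega}
\Omega\sqrt n\ge cD^{8\eta}.
\end{equation}
Also $\Omega=|\hat w(\theta)|$ for some $|\theta|\le\theta_0$. We fix this $\theta$, and the integer $\mu$ given by \eqref{G2} at the site $z_*$.

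\medskip\noindent\emph{Step 3: the additional measurement.} Put $h(j)=\chi((j-\mu)/n)e^{i\theta j}$, so that $\sum_j|h(j)|=n$. Let $F_0=F+t_0-t_*$, and let $F_j=F_0\cup\{t_0+j\}$ when $h(j)\ne0$. These $j$ lie in $(n,n_1-W')$, while $\min F_0\ge t_0+D'/4$. So all these sets are admissible, with minimum at least $D/2$. Define
$$\Gamma=\sum_jh(j)\big(\Psi(F_j)-v\Psi(F_0)\big),\qquad H=\sum_jh(j)(\xi_{t_0+j}-v).$$
It is enough to prove that $|\E_z\Gamma|\ge S$. Indeed, one of the sets then has $|\Delta_z|\ge S/2n\ge\delta/D$.

Let $\Gamma(t)=\E_z[\Gamma\,|\,\tau_{z_*}=t_0+t]$. Suppose first that $|t|\le J\ell/2$, and let $y=y_*+|t|\le z_J$. The walk moves by at most one site per step, so $\tau_y\ge t_0+n_1$. Thus $H$ is determined by the path up to $\tau_y$, and $\Gamma=H\Psi(F_0)$. By \eqref{C1}, we have $t_*+\tau_{z_J}-t_0\le D'/2$ except with conditional probability at most $e^{-J\ell}$. The Markov property at $\tau_{z_J}$ and then at $\tau_y$ gives
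\begin{equation}\label{Gamma}
\Gamma(t)=\E_z\big[H\,u_y(t_*+\tau_y-t_0)\,\big|\,\tau_{z_*}=t_0+t\big]+O(ne^{-J\ell}).
\end{equation}
By \eqref{two} and \eqref{growth}, $|\Gamma(t)|\le CnSe^{2|t|/W}$. This bound also holds for $|t|>J\ell/2$, because $|\Gamma|\le4n$ and $S\ge e^{-J}/4$. By \eqref{K}, the values $|t|>W'$ contribute $o(S)$ to $\E_z\Gamma=\sum_tK(t)\Gamma(t)$.

If $|t|\le W'$, all the times $t_0+j$ lie between $\tau_{z_*}$ and $\tau_{y_*}$, so \eqref{Gamma} holds with $y=y_*$. We obtain
\begin{equation}\label{main}
\frac{\E_z\Gamma}S=\E_{z_*}\sum_{|t|\le W'}K(t)\,\bar u(t+r)\,e^{i\theta t}\Lambda(t)+o(1),
\end{equation}
where
$$\Lambda(t)=\sum_{j\ge0}\chi\Big(\frac{j+t-\mu}n\Big)e^{i\theta j}(\xi_j-v).$$

\medskip\noindent\emph{Step 4: evaluation of \eqref{main}.} Write $V=V(\theta)$. Summation by parts gives $|\Lambda(t)|\le2V$ and $|\Lambda(t+1)-\Lambda(t)|\le4V/n$. By \eqref{G1}, $\|V\|_2\le D^{1/4+4\eta}$ under $\Pp_{z_*}$. We make three changes in \eqref{main}.

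First we replace $K(t)$ by $K(t+r)$, so that $w(t+r)$ appears. By \eqref{K} and \eqref{ubar}, the error is at most
$$C\,\E_{z_*}\big[V|r|W^{-1}e^{5|r|/W}\big]\le C\|V\|_2\sqrt{n_1}/W\le CD^{7\eta}.$$

Next we replace $\Lambda(t)$ by $\Lambda(0)$. The sum of $w(t+r)e^{i\theta t}$ over a subinterval of $[-W',W']$ has modulus at most $C\Omega\log D$, by the $L^1$ bound on the Dirichlet kernel. Summing by parts, the error is at most
$$C\Omega\,(\log D)\,W'\|V\|_2/n\le C\Omega D^{1/4+\eta}\log D .$$

Finally we extend the sum to all $t$, which costs $o(1)$ and gives $\hat w(\theta)\,\E_{z_*}[e^{-i\theta r}\Lambda(0)]$. Removing the factor $e^{-i\theta r}$ costs at most
$$C\Omega\,\theta_0\sqrt{n_1}\,\|V\|_2\le C\Omega D^{1/4+\eta}.$$

By \eqref{Omega} and $\sqrt n\ge D^{1/4+2\eta}$, all these errors are $o(\Omega\sqrt n)$. By \eqref{G2}, $|\E_{z_*}\Lambda(0)|\ge c_1\sqrt n$. Hence $|\E_z\Gamma|/S\ge(c_1-o(1))\,\Omega\sqrt n\ge1$.
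\end{proof}

\subsection{Inferring the whole sequence}

Put $\lambda=\frac12+14\eta$ and $k=1+\lceil\log\log M/\log(1/\lambda)\rceil$.

\begin{corollary}\label{sep}
Let $b$ be typical. For every $1\le x<M$ and every $\varphi$ satisfying \eqref{phi}, there is an admissible set $F$ with $|F|\le k$ and $|\Delta_0(F)|\ge M^{-11}$.
\end{corollary}

\begin{proof}
Let $D_0=x$, and let $D_{j+1}=D_j'$ as long as $D_j>D_*$. Then
$$\log D_j\le\lambda^j\log M+\frac{\log(2C_1J)}{1-\lambda}.$$
The last term is at most $2.5\log\log M$, so the recursion stops after at most $k-1$ steps. At the last distance, Lemma \ref{base} gives a set of one point with $|\Delta|\ge1/M$. We go back up with Proposition \ref{lift}. Since $D_{j+1}\le D_j^{0.9}$, the total loss is at most $\prod_jD_j\le M^{10}$. In particular the condition $\delta\ge e^{-J}$ holds at each step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
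Let $\mathfrak F$ be the family of admissible subsets of $[0,2M^2]$ with at most $k$ elements. Its size is $M^{O(k)}$. For $F\in\mathfrak F$, the factors of $\prod_{t\in F}(Z_{t+1}-Z_t)$ involve distinct noise variables. So, given $b$, this product has mean $\E^b_0\xi_F$ and second moment at most $\Upsilon=(1+2a^2M^{2\gamma})^k$.

Form $\lceil\log^2M\rceil$ groups of $\lceil4M^{24}\Upsilon\rceil$ unzippings. This uses $M^{(2\gamma+o(1))k}$ unzippings, which is at most $R$ if $\eta$ is small enough. Let $\hat m(F)$ be the median of the group averages of the product. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-|\mathfrak F|e^{-(\log M)^2/8}=1-o(1)$,
\begin{equation}\label{est}
|\hat m(F)-\E^b_0\xi_F|\le M^{-12}\quad\text{for all }F\in\mathfrak F .
\end{equation}
Assume \eqref{est} and that $b$ is typical. Suppose that $b_1,\dots,b_x$ have been found. We look for numbers $\varphi'(F)\in[-1,1]$, indexed by the sets $F\in\mathfrak F$ contained in $[0,M^2]$ and extended by zero to the other sets, such that
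$$\varphi'(\emptyset)=1,\qquad|\E^b_0\Psi_{\varphi'}(F)-\hat m(F)|\le2M^{-12}\quad\text{for all }F\in\mathfrak F .$$
This is a linear program whose coefficients depend only on $b_1,\dots,b_x$. From any starting point, $\tau_M>M^2$ has probability at most $e^{-M}$. Hence $\varphi^b(F)=\E^b_x\xi_F$, restricted to the same index sets, is a solution.

Let $\varphi'$ be any solution, and put $\varphi=\varphi'-\varphi^b$. For $F\in\mathfrak F$ we have $|\Delta_0(F)|\le4M^{-12}$. If $\max F>2M^2$, then $\Psi_\varphi(F)=0$ unless $\tau_x>M^2$, so $|\Delta_0(F)|\le2e^{-M}$. By Corollary \ref{sep}, $\varphi$ cannot satisfy \eqref{phi}. Therefore $|\varphi'(\{0\})-(p_x-q_x)|<c_0$, and this determines $b_{x+1}$.

By induction and \eqref{typical}, the whole sequence is found with probability tending to $1$. The prior is uniform, so the maximum likelihood estimator has at least the same probability of success.
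\end{proof}

\section{Control of the information below the threshold}\label{sec3}

\emph{In this section we only assume $(F_s)$.} We cut the molecule into windows. We show that the law of the data depends on each window almost only through a summary whose entropy is much smaller than the length of the window.

We begin with a classical smoothing estimate. The norm of a matrix is its operator norm for the supremum norm.

\begin{lemma}\label{smooth}
Let $Q$ be the transition matrix of $X$ restricted to the sites smaller than a given site $y\geq2$. For all $b$ and all $t,l\ge1$,
$$\|Q^t(Q^2-1)^l\|\le\big(C\sqrt{l/t}\,\big)^l .$$
\end{lemma}

\begin{proof}
In both cases of the model, the diagonal of $Q^2$ is bounded below. So $Q^2=c+(1-c)Q'$ with $0<c<1$ and $\|Q'\|\le1$. Expanding in powers of $Q'$, we see that $\|Q^{2j}(Q^2-1)\|$ is at most the $\ell^1$ distance between the binomial laws with parameters $(j,1-c)$ and $(j+1,1-c)$. Hence $\|Q^j(Q^2-1)\|\le C/\sqrt{j+1}$ for all $j\ge0$. We apply this $l$ times with $j=\lfloor t/l\rfloor$.
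\end{proof}

Fix a small $\delta>0$, and put
$$\alpha=\frac{1+\delta}s,\qquad B=2\alpha(1+\delta)+4\delta,\qquad k=\Big\lfloor\frac{(1-\delta)\log\log M}{\log B}\Big\rfloor,$$
$$L=\lceil\log^2M\rceil,\qquad r=L^4,\qquad G_m=\exp\big(B^m(\log\log M)^3\big),\qquad n=\lceil G_{k+2}\rceil .$$
Then $B>2$, and $B\to2/s$ as $\delta\to0$. We will use that $n=M^{o(1)}$ and $(kL)^{Ck}=G_0^{o(1)}$.

Two properties control the traps of the environment. A sequence is \emph{regular} if every product of $j$ consecutive $\rho_x$, with $r\le j\le2r$, is at most $e^{-c_2j}$. By $(F_s)$ and Markov's inequality, $b$ is regular with probability $1-o(1)$ if $c_2>0$ is small. The bound then holds for all $j\ge r$, and the gambler's ruin formula gives
\begin{equation}\label{back}
\Pp^b_y(\tau_{y-r}<\infty)\le\sum_{y\le j<M}\rho_{y-r+1}\cdots\rho_j\le e^{-L^3}.
\end{equation}

An interval $(u,u')$ is \emph{quick} if
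$$\frac1{\min p}\sum_{u<i\le y<u'}\rho_{i+1}\cdots\rho_y\le(u'-u)^\alpha .$$
By $(F_s)$, the moment of order $s$ of the left side is at most $C(u'-u)$. So the interval fails to be quick with probability at most $C(u'-u)^{-\delta}$. The left side bounds the mean exit time from any starting point, by comparison with the walk reflected at $u+1$. Iterating Markov's inequality, for a long quick interval we get
\begin{equation}\label{exit}
\Pp^b_y\big(\text{the exit time of }(u,u')\text{ exceeds }3(u'-u)^\alpha L^3\big)\le e^{-L^3}.
\end{equation}

\subsection{A short summary of a window}

A \emph{window} is a set $\mathcal W=\{y_0+1,\dots,y_0+n\}$, where $y_0$ is a multiple of $n$ and $M/\log M\le y_0\le M-n$. Its \emph{marginals} are the numbers
\begin{equation}\label{marg}
\Pp^b_{y_0}\big(\xi_{t_1}=e_1,\dots,\xi_{t_j}=e_j,\ \tau_{y_0+n}=t\big),
\end{equation}
with $0\le j\le k$, $0\le t_1<\dots<t_j\le t-2$ and $e_i\in\{-1,0,1\}$.

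\begin{proposition}\label{summary}
There is a function $\Sigma$ of the bases of $\mathcal W$, with entropy $o(n)$, which has the following property. Let $b$ and $b'$ be regular sequences which agree outside $\mathcal W$ and give the same value to $\Sigma$. Then they agree on the last $2r$ bases of $\mathcal W$, and their marginals differ by at most $e^{-L/2}$.
\end{proposition}

\begin{proof}
Let $Q$ be the transition matrix restricted to the sites smaller than $y_0+n$. Let $\Xi_e$ be the part of $Q$ which corresponds to the increment $e$, and let $\mathbf e$ be the vector of probabilities of jumping to $y_0+n$. The marginal \eqref{marg} is
$$\big(Q^{\ell_0}\,\Xi_{e_1}Q^{\ell_1}\cdots\Xi_{e_j}Q^{\ell_j}\mathbf e\big)(y_0),\qquad\text{with }\ \ell_0+\dots+\ell_j+j+1=t.$$
We call the $\ell_i$ the \emph{gaps}. The \emph{level} of the marginal is the largest $m\le j+1$ such that, for all $1\le i\le m$, the $i$-th smallest gap is at most $G_i$. These $m$ gaps are \emph{short}. The others are \emph{long}, and they exceed $G_{m+1}$. If there is no long gap, then $t<n$ and the marginal is zero. So we may assume $0\le m\le k$. We build one summary for each level, and $\Sigma$ will be the list of these summaries. From now on $m$ is fixed, and
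$$d=\lceil(k+2)(G_m+1)\rceil,\quad w=\lceil G_m^{1+\delta}\rceil,\quad\Theta=3(2w)^\alpha L^3,\quad h=\big\lfloor\sqrt{G_{m+1}}/L^4\big\rfloor .$$
The choice of $B$ gives
\begin{equation}\label{scales}
2r<d,\qquad 4\Theta/h\le G_m^{-\delta},\qquad\Theta+d<G_{m+1}.
\end{equation}
We will use Newton's formula: as polynomials in $S$,
\begin{equation}\label{newton}
S^j=\sum_{i<l}\binom ji(S-1)^i+P_{j,l}(S)\,(S-1)^l,
\end{equation}
where $P_{j,l}$ has nonnegative coefficients whose sum is $\binom jl\le j^l$.

\medskip\noindent\emph{Step 1: the short gaps can be put on a sparse grid.} Take $S=Q^2$ and $l=L$ in \eqref{newton}. By Lemma \ref{smooth}, if $j\le c\sqrt{t/L}$ with $c$ small, then $Q^{t+2j}$ is within $e^{-L}$ of a linear combination of the $Q^{t+2i}$ with $i\le\min(j,L-1)$. In each parity class, choose base points $t$ greedily so that these ranges cover $\N$. There are at most $C\sqrt{LG}$ base points up to $G$.

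We obtain a set $\mathcal G\subset\N$, with $|\mathcal G\cap[0,G]|\le CL^2\sqrt G$ for $G\geq1$, such that each $Q^\ell$ is within $e^{-L}$ of a combination of the $Q^{\ell'}$ with $\ell'\in\mathcal G$ and $\ell'\le\ell$. The coefficients do not depend on $b$, and their absolute values add up to at most $(\ell+1)^L$.

We replace the short gaps one at a time. Each approximating matrix has norm at most $1+e^{-L}$, so the marginal changes by at most $2ke^{-L}$. The coefficients of the resulting combination have total size at most $n^{kL}\le e^{L^2/2}$. It is therefore enough to obtain a difference at most $e^{-L^2}$ for the expressions in which the $m$ short gaps have been replaced by grid values.

The long gaps cut such an expression into \emph{clusters}. Each cluster prescribes some increments during at most $d$ consecutive steps. The first cluster, which may be empty, is attached to time $0$, and the last one contains the final step. The others are \emph{free}. The gaps of a cluster are bounded by distinct $G_i$ with $i\le m$. Since $B>2$, the number of possible free clusters is at most
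\begin{equation}\label{count}
3^k(k+1)!\prod_{i=1}^mCL^2\sqrt{G_i}\le G_m^{1+o(1)}.
\end{equation}

\medskip\noindent\emph{Step 2: the long gaps can be smoothed.} Define the polynomials
$$U(S)=\frac1h\sum_{i=0}^{h-1}S^i,\qquad K(S)=1-\big(1-U(S)^{L^2}\big)^{L^2}=\sum_{i\ge0}K_iS^i .$$
We write $\|\cdot\|_1$ for the sum of the absolute values of the coefficients. The polynomial $1-U^{L^2}$ is $1-S$ times a polynomial of norm at most $hL^2$. For a long gap $\ell$, Lemma \ref{smooth} gives
$$\|Q^\ell-Q^\ell K(Q^2)\|\le\big(ChL^3/\sqrt\ell\,\big)^{L^2}\le e^{-2L^2}.$$
We replace each long $Q^\ell$ by $Q^\ell K(Q^2)=\sum_t\psi_\ell(t)Q^t$, where $\psi_\ell(\ell+2i)=K_i$ and $\psi_\ell$ vanishes elsewhere. The total error is at most $2(k+1)e^{-2L^2}$.

Call the result $\tilde\mu(b)$. It is the expectation, over the path from $y_0$ to $y_0+n$, of a sum over all placements of the clusters, in order, at times where they occur in the path. The weight of a placement is the product, over the long gaps, of $\psi_\ell$ evaluated at the actual length of the gap. A placement with nonzero weight has all its long gaps larger than $G_{m+1}$. Since $\|K\|_1\le2^{L^2}$, the absolute weights add up to at most $2^{(k+1)L^2}$ on every path.

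The polynomial $K$ is $U^{L^2}$ times a polynomial of norm at most $2^{L^2}$, and $\|(1-S)U\|_1=2/h$. Hence $\|(1-S)^{L^2}K\|_1\le(4/h)^{L^2}$. Let $\Pi$ be the family of the $2L^2$ functions
$$t\mapsto\un_{\{t\equiv\epsilon\ \mathrm{mod}\ 2\}}\binom{\lfloor t/2\rfloor}i,\qquad\epsilon\in\{0,1\},\quad0\le i<L^2 .$$
Apply \eqref{newton} to the shift on the sequence $(K_i)$, extended by zero to $i<0$, and use \eqref{scales}. For every $\ell$ and $t_0$ there are coefficients $|a_\pi|\le4^{L^2}$ such that
\begin{equation}\label{taylor}
\Big|\psi_\ell(t_0+t)-\sum_{\pi\in\Pi}a_\pi\,\pi(t)\Big|\le G_m^{-\delta L^2}\qquad(0\le t\le\Theta).
\end{equation}

\medskip\noindent\emph{Step 3: the summary.} The \emph{blocks} are the intervals $[z,z+w]$ with $z=y_0+iw$ and $1\le i\le n/w-2$. The \emph{core} of a block consists of the bases $b_x$ with $z+d<x\le z+w-2d$. It affects only the transitions from the sites of $[z+d,z+w-2d]$. Put $z'=z+w-d$, and let $\mathcal T_y$ be the event $\{\tau_y\le\Theta,\ \tau_y<\tau_{z-d}\}$. For a free cluster $\omega$, let $|\omega|$ be its number of steps, and let $\omega(u)$ be the indicator that it occurs starting at time $u$. Consider the numbers
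\begin{align}
&\E^b_z\Big[\un_{\mathcal T_{z+w}}\sum_{0\le u<\tau_{z'}}\omega(u)\,\pi(u)\,\pi'(\tau_{z+w}-u-|\omega|)\Big],\label{S1}\\
&\E^b_{z+d}\big[\un_{\mathcal T_{z'}}\,\pi(\tau_{z'})\big],\label{S2}
\end{align}
for all free clusters $\omega$ and all $\pi,\pi'\in\Pi$. They depend only on the bases in $(z-d,z+w]$, which meets no other core. They are bounded by $\Theta^{2L^2+1}\le e^{L^3}$. By \eqref{count}, there are at most $G_m^{1+o(1)}$ of them.

The summary of level $m$ records all the bases of $\mathcal W$ outside the cores. These include the last $2r$ bases. For each block, it records whether $(z-d,z+w)$ is quick. If this interval is not quick, it records the core. If it is quick, it records \eqref{S1} and \eqref{S2}, rounded down to multiples of $e^{-L^3}$. The entropy of this summary is at most
$$Cw+\frac{Cn}w\big(d+w^{1-\delta}+G_m^{1+o(1)}\big)\le nG_0^{-\delta/2}.$$
Summing over the $k+1$ levels, the entropy of $\Sigma$ is $o(n)$.

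\medskip\noindent\emph{Step 4: changing one core.} We go from $b$ to $b'$ by changing the cores one at a time. Only blocks which are quick for both sequences are concerned. The intermediate sequences are regular, because $2r+1$ consecutive bases meet at most one core. We show that each change modifies $\tilde\mu$ by at most $e^{-3L^2}$. For this we split the placements into two types.

\emph{First type: a free cluster $\omega$ starts during $[\tau_z,\tau_{z'})$.} We restrict to the event that the path after $\tau_z$ satisfies $\mathcal T_{z+w}$. By \eqref{back} and \eqref{exit}, this costs at most $2^{(k+1)L^2+1}e^{-L^3}$. The cluster ends by time $\tau_{z+w}$, since it has at most $d$ steps. By \eqref{scales}, the preceding cluster ends before $\tau_z$ and the next one starts after $\tau_{z+w}$.

Fix the rank of $\omega$ among the clusters, the piece of path before $\tau_z$, the piece after $\tau_{z+w}$, and the positions of the other clusters within these two pieces. The middle piece is independent of the two outer pieces, and it contributes the factor
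$$\E_z\Big[\un_{\mathcal T_{z+w}}\sum_{0\le u<\tau_{z'}}\omega(u)\,\psi_\ell(t_0+u)\,\psi_{\ell'}(t_0'+\tau_{z+w}-u-|\omega|)\Big],$$
where $\ell,\ell',t_0,t_0'$ are now fixed. We insert \eqref{taylor} twice and use that the numbers \eqref{S1} agree within $e^{-L^3}$. The change of core modifies this factor by at most
\begin{equation}\label{err}
C\Theta\,2^{L^2}G_m^{-\delta L^2}+CL^4\,16^{L^2}e^{-L^3}.
\end{equation}

\emph{Second type: no cluster starts during $[\tau_z,\tau_{z'})$.} A cluster which starts before $\tau_z$ ends by $\tau_{z+d}$. So the piece of path between $\tau_{z+d}$ and $\tau_{z'}$ lies inside one long gap. At the same cost as before, we restrict to the event that this piece satisfies $\mathcal T_{z'}$. Fix the two outer pieces and the positions of the clusters in them. The middle piece contributes $\E_{z+d}[\un_{\mathcal T_{z'}}\psi_\ell(t_0+\tau_{z'})]$. By \eqref{taylor} and \eqref{S2}, its change is again bounded by \eqref{err}.

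In both types, for fixed outer pieces, the remaining absolute weights add up to at most $(k+1)2^{kL^2}$. The middle factor is bounded by $\Theta4^{L^2}$. The law of the first outer piece does not depend on the core. By \eqref{back}, the law of the second one changes by at most $e^{-L^3}$ in total variation. Altogether, $\tilde\mu$ changes by at most
$$\Theta\,2^{(k+6)L^2}\big(G_m^{-\delta L^2}+e^{-L^3}\big)\le e^{-3L^2}.$$
Here we used that $\log G_m\ge(\log\log M)^3$, $k=O(\log\log M)$ and $\Theta\le G_m^B\le M$. There are at most $n$ blocks. Adding the errors of Step 2, the total difference is at most $e^{-L^2}$, as Step 1 required.
\end{proof}

\subsection{From the marginals to the measured signal}

We write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance. It is subadditive for products, and $\mathsf H$ bounds the total variation distance.

\begin{proposition}\label{hell}
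Let $b,b'$ be as in Proposition \ref{summary}, and assume that $(y_0-r,y_0+n)$ is quick for both. Then the laws of one signal $Z$ under $b$ and $b'$ satisfy
$$\mathsf H^2\le M^{-(2\gamma-o(1))(k+1)}.$$
\end{proposition}

\begin{proof}
Cut the signal at the times $\tau_{y_0}$ and $\tau_{y_0+n}$. Revealing the cuts can only increase $\mathsf H$, and the three pieces are independent. The first has the same law under $b$ and $b'$. By \eqref{back}, the laws of the third are within $e^{-L^3}$ in total variation. It remains to study the middle piece, which consists of a duration $t$ and of measurements $\zeta_0,\dots,\zeta_{t-1}$.

Let $\sigma_0=\sigma(y_0)=M^{\gamma-o(1)}$ and $N=\lceil3(2n)^\alpha L^3\rceil=M^{o(1)}$. By \eqref{back}, \eqref{exit} and the Gaussian tail, the event
$$\{t\le N\text{ and }|\zeta_i-y_0|\le\sigma_0L\text{ for all }i<t\}$$
has probability at least $1-e^{-L}$ under both laws. Fix $(t,\zeta)$ in this event. Let $\phi_y$ be the Gaussian density with mean $y$ and variance $\sigma(y)^2$. It extends holomorphically to complex $y$ near $y_0$. Since $\sigma_0\le ay_0$, we have $|\partial_y\log\phi_y(\zeta_i)|\le CL^2/\sigma_0$ for $|y-y_0|\le c\sigma_0$. Hence the function
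$$\mathcal L(\xi_0,\dots,\xi_{t-2})=\prod_{i<t}\frac{\phi_{y_0+\xi_0+\dots+\xi_{i-1}}(\zeta_i)}{\phi_{y_0}(\zeta_i)}$$
is holomorphic, with $|\log\mathcal L|\le1$, on the polydisc of radius $\varrho=c\sigma_0/(LN)^2=M^{\gamma-o(1)}$.

By Cauchy's estimates, on $\{-1,0,1\}^{t-1}$ the function $\mathcal L$ is within $C\varrho^{-k-1}$ of its Taylor polynomial of total degree $k$. This polynomial has at most $N^k$ monomials, with coefficients bounded by $e$. The expectation of a monomial on $\{\tau_{y_0+n}=t\}$ is a signed sum of at most $2^k$ marginals.

The density of the middle piece is $P_b=\E^b_{y_0}[\mathcal L;\ \tau_{y_0+n}=t]\prod_i\phi_{y_0}(\zeta_i)$, and $\mathcal L\ge1/e$ on every path. Proposition \ref{summary} gives
$$|P_b-P_{b'}|\le C\varrho^{-k-1}(P_b+P_{b'})+e\,(2N)^ke^{-L/2}\prod_i\phi_{y_0}(\zeta_i).$$
If nonnegative numbers satisfy $|u-u'|\le\lambda(u+u')+\lambda'$, then $(\sqrt u-\sqrt{u'})^2\le4\lambda^2(u+u')+2\lambda'$, as one sees by considering the larger of the two terms. We integrate over $\zeta$ and sum over $t\le N$. Since $k\log N=o(L)$, we get $\mathsf H^2\le C\varrho^{-2k-2}+e^{-L/3}$. This is the result, because $k\log M=o(L)$.
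\end{proof}

\subsection{Information on the whole molecule}

\begin{proof}[Proof of Theorem \ref{lower}]
We have $k+1\ge(1-\delta)\log\log M/\log B$. If $\delta$ is small enough, the bound of Proposition \ref{hell} is $o(1/R)$. For the pairs $b,b'$ of that proposition, the laws of $Z^R$ are then within $\kappa=o(1)$ in total variation, uniformly.

Fix a window $\mathcal W$. Let $\mathcal E$ be the event that $b$ is regular and that $(y_0-r,y_0+n)$ is quick. It has probability $1-o(1)$. Let $\Sigma^*$ record whether $\mathcal E$ holds, the value of $\Sigma$ if it does, and all of $b_{\mathcal W}$ if it does not. The entropy of $\Sigma^*$ is $o(n)$.

Given $\Sigma^*$ and $b_{\mathcal W^c}$, the possible laws of $Z^R$ are within $\kappa$ of each other. So $Z^R$ can be coupled with a variable $Z'$, conditionally independent of $b_{\mathcal W}$, in such a way that $Z^R\ne Z'$ has probability at most $\kappa$. Revealing $Z'$ and the indicator of $\{Z^R\neq Z'\}$ gives
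$$I(b_{\mathcal W};Z^R\,|\,\Sigma^*,b_{\mathcal W^c})\le\log2+\kappa\,n\log4 .$$
Adding the entropy of $\Sigma^*$, we get $I(b_{\mathcal W};Z^R\,|\,b_{\mathcal W^c})=o(n)$, uniformly in the window. The windows are independent and cover all but $o(M)$ bases. By the chain rule,
$$I(b;Z^R)\le o(M)+\sum_{\mathcal W}I(b_{\mathcal W};Z^R\,|\,b_{\mathcal W^c})=o(M).$$

Knowing $b_1$ adds at most $\log4$. By independence, the numbers $I_x=I(b_x;Z^R,b_1)$ have sum at most $I(b;Z^R,b_1)=o(M)$. Pinsker's inequality gives $\Pp(\hat b_x=b_x)\le\frac14+\sqrt{I_x/2}$. We average over $x$ and use the concavity of the square root.
\end{proof}

\section{Possible improvements of the experiment}\label{sec4}

Andreoletti and Diel \cite{AD} suggest improving the prediction by using several forces in turn. With the noise \eqref{signal}, a fixed finite list of constant forces does not remove the obstruction. Suppose that each of them satisfies $(F_s)$, and that the $R$ unzippings are shared among them in a prescribed way. Take for $\Sigma$ the list of the summaries for all the forces, and require $\mathcal E$ for each force. The entropy is still $o(n)$, and Proposition \ref{hell} applies to every unzipping. So Theorem \ref{lower} holds without change.

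Their other suggestion, a force which depends on the site, is not covered here. Such a force must react to the exact position of the fork, which is the quantity that the noise hides. Forces which vary in time, and errors which are correlated in time, are not covered either.

Finally, Theorem \ref{upper} is proved only for strong forces. For weaker forces the molecule contains deep traps. We know that the number of unzippings is then superpolynomial, but we do not know its exponent. All the statements are asymptotic in $M$, and the proofs give no useful numerical bound for a given molecule.

\end{document}
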